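# TIGHT REGRET BOUNDS FOR ADAPTIVE UNBIASED CLIENT SAMPLING WITH UNEQUAL WEIGHTS AND CAPPED PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive client sampler learns inclusion probabilities from the updates that a federated server already receives. For $N$ equally weighted clients, budget $K$ and $T$ rounds, the stated regret of the K-Vib sampler is $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$. This rate ignores that client weights differ and that no probability can exceed one. For bounded feedback, we determine the minimax static regret with both features, up to universal constants. The upper bound holds for all known weights, integer budgets $K<N$ and known horizons. The lower bound matches it whenever the $K$-th largest weight is at most the sum of the later ones. The $T^{2/3}$ cost is paid only for clients ranked after $K$ and for an explicit number of the heaviest clients. The others contribute a term of the type found in prediction with expert advice. For weights proportional to $i^{-s}$, with $s>1$ and $s\ne3/2$, the regret has order $K^{1-2s}T^{\max\{1/s,\,1-1/(2s)\}}$ on an explicit range of budgets and horizons. On such weights, K-Vib's uniform mixing rule loses at least a factor of order $K$.

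## 1 INTRODUCTION

We consider cross-device federated learning (FL) with the weighted objective

$$\min_x\ \sum_{i=1}^N\lambda_if_i(x),\qquad \lambda_1\ge\dots\ge\lambda_N>0,\quad\sum_{i=1}^N\lambda_i=1.$$

In round $t$ the server contacts a random set $S^t$ that contains client $i$ with probability $p_i^t$. It receives the local updates $g_i^t$ and forms the unbiased estimate $d^t=\sum_{i\in S^t}\lambda_ig_i^t/p_i^t$. The probabilities sum to a communication budget $K$. An adaptive sampler tunes them from past update norms to reduce the variance of $d^t$.

Borsos et al. (2018) obtained regret $\tilde{\mathcal O}(N^{1/3}T^{2/3})$ with one draw per round. Zeng et al. (2023, Theorem 3.4) proposed K-Vib, which samples clients independently, and stated the bound $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$. Their analysis sets $\lambda_i=1/N$. It also uses the formula for the optimal probabilities that applies when the constraint $p_i\le1$ is inactive (their Corollary B.7). Their experiments, however, use power-law and strongly unbalanced data sizes. With weights of that kind, heavy clients can reach probability one.

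This raises the question of how much a budget is worth for a given weight profile. Our answer has three parts.

**A formula for the minimax regret.** Theorem 3.1 gives upper and lower bounds within universal constants of each other, for bounded feedback. The lower bound needs one non-degeneracy condition, which holds whenever $\lambda_K\le\sum_{i>K}\lambda_i$.

**A sampler that respects the cap.** The upper bound is attained by solving one convex program per round, with no uniform mixing. The sampler knows the weights, the horizon and the feedback bound. Against feedback that reacts to the sampler, the guarantee is on pseudo-regret.

**New regimes.** Near full participation, the equal-weight rate gains a factor $1-K/N$ and acquires a second term. For power-law weights, the exponents of $K$ and $T$ change, with a transition at $s=3/2$. Section 4 gives the parameter ranges. Related work is reviewed in Appendix A.

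## 2 PRELIMINARIES

We first define the online problem and then the quantities that determine its value. Logarithms are natural unless a base is shown.

### 2.1 WEIGHTED CLIENT SAMPLING AS AN ONLINE PROBLEM

Fix integers $1\le K<N$ and $T\ge1$, and let $\Delta=\{p\in(0,1]^N:\sum_ip_i=K\}$. In round $t$, the feedback $\pi_t(i)=\|g_i^t\|\in[0,G]$ is fixed first and may depend on earlier rounds. Without seeing it, the server chooses $p^t\in\Delta$ and draws $S^t$ from any distribution with these inclusion probabilities. It then observes $\pi_t(i)$ for $i\in S^t$. The cost and the static regret are

$$\ell_t(p)=\sum_{i=1}^N\frac{\lambda_i^2\pi_t(i)^2}{p_i},\qquad \mathrm{Regret}=\sup_{p\in\Delta}\mathbb E\sum_{t=1}^T\big(\ell_t(p^t)-\ell_t(p)\big).\tag{1}$$

Under independent sampling, $\ell_t(p^t)-\sum_i\lambda_i^2\pi_t(i)^2$ is the conditional variance of $d^t$. For equal weights and a feedback sequence fixed in advance, (1) is the normalized expected static regret of Zeng et al. For reactive feedback it is the pseudo-regret.

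**Definition 2.1** (Minimax regret). $\mathrm{Regret}^*$ is the infimum, over samplers that know $\lambda,K,T,G$, of the supremum of (1) over feedback processes.

### 2.2 THE WATER LEVEL AND THE CONTESTED BUDGET

Let $\mu>0$ be the unique solution of $\sum_i\min\{1,\lambda_i/\mu\}=K$. Define

$$r_i=\frac{\lambda_i}{\mu},\qquad \bar p_i=\min\{1,r_i\},\qquad D=\sum_{i>K}r_i,\qquad m=\lceil D\rceil.$$

The vector $\bar p$ is optimal when all update norms are equal. We call $D$ the *contested budget*. It is the expected number of slots that $\bar p$ gives to clients outside the $K$ heaviest. We always have $1\le m\le K$ (Lemma B.1).

**Assumption 2.2** (Non-degenerate budget). *$D\ge1/2$.*

**Remark.** By Lemma B.1, the assumption can fail only if each of the $K$ heaviest clients outweighs the other $N-K$ clients together. In particular, it holds for equal weights and every $K$.

## 3 METHODOLOGY AND MINIMAX REGRET

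We state the rate, describe the two constructions behind the lower bound, and then present the sampler.

### 3.1 THE MINIMAX RATE

Let

$$\psi(r)=\min\{rT,\ (rT)^{2/3},\ T\},\qquad \beta=\max_{m\le j\le K}r_j\sqrt{\log(ej/m)},$$

and set

$$\mathcal A=\sum_{i\le m}\psi(r_i)+\sum_{i>K}\psi(r_i),\qquad \mathcal B=m\min\{T,\ \beta\sqrt T\}.$$

**Theorem 3.1** (Minimax regret). *For all positive weights and all integers $1\le K<N$ and $T\ge1$, Algorithm 1 satisfies*

$$\mathrm{Regret}\le320\,G^2\mu^2(\mathcal A+\mathcal B).$$

*Under Assumption 2.2, for every sampler there is a fixed feedback sequence in $[0,G]^{N\times T}$ on which*

$$\mathrm{Regret}\ge\tfrac1{8000}\,G^2\mu^2(\mathcal A+\mathcal B).$$

**Remark.** The quantity $\psi(r_i)$ is the cost of learning whether client $i$ is silent or only rarely active. A heavy client matters because its slot can be reused if it is silent. Only about $D$ freed slots can be reused at full value, so only $m$ of the first $K$ clients enter $\mathcal A$. The term $\mathcal B$ is the cost of deciding *which* of these clients should give up probability.

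Neither bound uses independence between clients. For orthogonal updates, every sampling procedure with marginals $p^t$ has the same variance. In model dimension at least $N$, the lower bound therefore also applies to the true variance of $d^t$ under any procedure.

### 3.2 TWO OBSTRUCTIONS TO LEARNING

Call $J\subseteq[N]$ *removable* if $\sum_{i\notin J}\min\{1,4r_i\}\ge K$. This means that the other clients can absorb the whole budget while the water level falls by a factor of at most four.

**Lemma 3.2** (Testing rarely active clients). *If $J$ is removable, every sampler has regret at least $G^2\mu^2\sum_{i\in J}\psi(r_i)/256$ on some fixed sequence.*

The second obstruction is caused by the cap. It persists even if the server sees all feedback after each round.

**Lemma 3.3** (Choosing whom to skip). *Let $k,b\ge1$ be integers with $n:=k2^b\le K$ and $r_n\ge1/2$. Put $g=\min\{1,r_n\sqrt{b/T}\}$ and suppose $kg\ge D$. Then every sampler has regret at least $G^2\mu^2DTg/2304$ on some fixed sequence.*

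Appendix C proves both lemmas and derives the lower bound in Theorem 3.1.

### 3.3 THE CAP-FTRL SAMPLER

We run follow-the-regularized-leader (FTRL) in the variables $z_i=1/p_i-1$, in which the cost is affine. Define

$$\mathcal L=\{i:1/T\le r_i\le\sqrt T\},\qquad \mathcal M=\{i:m<i\le K,\ r_i\ge1/2\}.$$

Only the clients in $\mathcal L$ are learned. The decision set is the convex set

$$\mathcal Z=\Big\{z\in[0,\infty)^N:\ \sum_i\frac1{1+z_i}\le K,\quad z_i=\frac1{\bar p_i}-1\ \text{ for }i\notin\mathcal L\Big\}.$$

Let $\alpha_i=1+2\log(i/m)$ for $i\in\mathcal M$, and let $\alpha_i=1$ otherwise. With $\tau_i=T/r_i^2$ and $0\log0=0$, put

$$\rho_i(\omega)=\sqrt{1+\min\{\omega,\tau_i\}/\alpha_i},\qquad \phi_i(z)=z\log z+(2\alpha_i-1)z+e^{-\alpha_i}.$$

The regularizer and the regularized cost of client $i$ are

$$R_i(z,\omega)=4\sqrt\omega\,z^{3/2}+4z^2+8\rho_i(\omega)\phi_i(z)+\frac{8\omega z}{\rho_i(\tau_i)},\qquad U_i(z,\omega)=\omega z+R_i(z,\omega).\tag{2}$$

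The first two terms of $R_i$ force exploration when $p_i$ is small. The last two stabilize the sampler when $p_i$ is close to one.

---

**Algorithm 1** Cap-FTRL Sampler

**Input:** weights $\lambda$, budget $K$, horizon $T$, feedback bound $G$.

If $r_K<1/T$ or $3\beta>\sqrt T$, play $\bar p$ in every round. Otherwise set $\omega=0$ and repeat for $t=1,\dots,T$:

1. Compute $z^t=\arg\min_{z\in\mathcal Z}\sum_{i\in\mathcal L}r_i^2U_i(z_i,\omega_i)$.
2. Choose any $p^t\in\Delta$ with $p_i^t\ge1/(1+z_i^t)$ for all $i$.
3. Draw $S^t$ with inclusion probabilities $p^t$, for example independently.
4. For $i\in S^t$, add $\pi_t(i)^2/(G^2p_i^t)$ to $\omega_i$.

---

The analysis rests on one scalar inequality.

**Lemma 3.4** (One-step inequality). *For $z_0>0$, $z,\omega\ge0$ and $0\le h\le1+z_0$,*

$$U_i(z,\omega+h)\ge U_i(z_0,\omega)+\partial_zU_i(z_0,\omega)(z-z_0)+hz_0.$$

**Remark.** The growth of the regularizer pays for the instability of FTRL along every sample path. The regret is then controlled by the regularizer at a single comparator. Appendix D constructs a comparator that charges a client in $\mathcal M$ in proportion to the probability it gives up, apart from a summable term.

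## 4 CASE STUDIES

We now evaluate the formula on concrete weights. The symbol $\asymp$ hides universal constants, and $\asymp_s$ hides constants that depend only on $s$. Proofs are in Appendix E.

**Corollary 4.1** (Arbitrary weights). *For all weights and all integers $1\le K<N$ and $T\ge1$,*

$$\mathrm{Regret}^*\le640\,G^2\mu^{4/3}T^{2/3}\sum_i\lambda_i^{2/3}\le640\,G^2\frac{N^{1/3}T^{2/3}}{K^{4/3}}.$$

*If $K=1$ and $\lambda_1\le1/2$, then $\mathrm{Regret}^*\asymp G^2\sum_i\min\{\lambda_iT,(\lambda_iT)^{2/3}\}$.*

Thus K-Vib's rate is attainable for the regret (1) on every weight profile, with the cap enforced and without logarithms.

**Corollary 4.2** (Equal weights). *If $\lambda_i=1/N$ and $TK\ge N$, then*

$$\mathrm{Regret}^*\asymp G^2\Big(1-\frac KN\Big)\left[\frac{N^{1/3}T^{2/3}}{K^{4/3}}+\min\Big\{\frac TK,\ \frac1N\sqrt{T\log\frac{eN}{N-K}}\Big\}\right].$$

For $K\le N/2$ this is K-Vib's rate. For $K=N-1$ it has order $G^2N^{-2}(T^{2/3}+\min\{T,\sqrt{T\log N}\})$, whereas K-Vib's rate is $G^2T^{2/3}/N$.

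**Corollary 4.3** (Power-law weights). *Let $\lambda_i\propto i^{-s}$ with $s>1$, and let $2^s\le K\le N/2$. If $T\le\min\{K^{2s},(N/K)^s\}$, then*

$$\mathrm{Regret}^*\asymp_sG^2K^{1-2s}\times\begin{cases}T^{1/s},&1<s<3/2,\\ T^{2/3}\log(eT),&s=3/2,\\ T^{1-1/(2s)},&s>3/2.\end{cases}$$

*If $T\ge\max\{K^{2s},(N/K)^s\}$, then $\mathrm{Regret}^*\asymp_sG^2T^{2/3}K^{-4s/3}\sum_{i\le N}i^{-2s/3}$.*

Below $s=3/2$ the light clients determine the regret, and above it the heavy clients do. For long horizons the exponent of the budget improves from $4/3$ to $4s/3$. If also $s>3/2$, the dependence on $N$ disappears.

**Proposition 4.4** (Cost of uniform mixing). *Let $K\le N/2$, $TK\ge N$ and $\lambda_1\ge2\mu$. Suppose a sampler plays $p_i^t=(1-\vartheta)q_i^t+\vartheta K/N$, with $q^t\in\Delta$ and K-Vib's parameter $\vartheta=(N/(TK))^{1/3}$. On the constant feedback $\pi_t(i)=G$,*

$$\mathrm{Regret}\ge\tfrac38G^2\lambda_1^2\,(N/K)^{1/3}T^{2/3}.$$

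For power-law weights with fixed $s>1$, $\lambda_1$ is bounded below, and $\lambda_1\ge2\mu$ once $K$ is large. By Corollary 4.1, this mixing rule is then suboptimal by a factor $\Omega_s(K)$, however $q^t$ is chosen. This does not contradict the theorem of Zeng et al., which concerns equal weights.

## 5 CONCLUSION AND FUTURE WORK

Under Assumption 2.2, we have determined the minimax static regret of weighted client sampling with bounded feedback, up to universal constants. The cap changes which clients contribute to the regret, and unequal weights change the value of a larger budget.

Three cases are not settled here. We give no matching lower bound when $D<1/2$. For reactive feedback, our comparator is chosen outside the expectation. Finally, our hard sequences are bounded but need not converge, so convergence assumptions on the feedback may permit smaller regret.

# Appendices

# A RELATED WORK

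**Optimal Inclusion Probabilities.** The capped allocation $\bar p$ appears in Horváth & Richtárik (2019) and Chen et al. (2020). Aronow & Lopatto (2026) show that independent sampling with these probabilities is minimax for a single unbiased estimate of a total of bounded outcomes. These works do not learn the probabilities from partial feedback.

**Online Variance Reduction.** The closest works are Borsos et al. (2018) and Zeng et al. (2023). We take from them the use of FTRL with inverse-probability estimates. Borsos et al. prove a logarithm-free pseudo-regret bound for $K=1$ and equal weights, and remark that their analysis extends to client-specific bounds. El Hanchi & Stephens (2020) and Zhao et al. (2025) study dynamic comparators. We know of no earlier matching bounds for general weights with an active cap.

**Lower Bounds.** Carpentier & Munos (2012) obtain the exponents $1/3$ and $2/3$, after rescaling, in the related problem of stratified sampling with equal strata. They conjecture that general strata lead to the sum of the $2/3$ powers of the weights. The case $K=1$ of Corollary 4.1 has this form in our model. Like their argument, Lemma 3.2 uses a hypercube of instances that are hard to distinguish. The division of time into segments in Lemma 3.3 is a standard device for expert advice (see Ben-David et al., 2009).

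**Regularizers.** The function (2) combines three known ideas: coordinate-wise adaptive regularization (Duchi et al., 2011), weighted entropy for losses of different scales (Bubeck et al., 2017), and different curvature near probabilities zero and one (Zimmert et al., 2019).

# B NOTATION AND BASIC LEMMAS

In all proofs we write $y_{t,i}=\pi_t(i)^2/G^2\in[0,1]$ and measure regret in units of $G^2\mu^2$. The cost is then $\sum_ir_i^2y_{t,i}/p_i$. We may replace it by the *variance cost* $\sum_ir_i^2y_{t,i}(1/p_i-1)\ge0$ without changing the regret.

**Lemma B.1.**

*(a) We have $r_K<1$, $D=\sum_{i\le K}(1-\bar p_i)$ and $1\le m\le K$.*

*(b) We have $D\le\sum_i\bar p_i(1-\bar p_i)\le2D$.*

*(c) If $\lambda_K\le\sum_{i>K}\lambda_i$, then $D\ge1/2$.*

*(d) The function $\psi$ is nondecreasing, and $\psi(r)\ge\min\{T,r\sqrt T\}$. The number $\theta=\psi(r)/T$ satisfies $\theta\le\min\{1,r\}$ and $T\theta^3\le r^2$. The last inequality is an equality for $1/T\le r\le\sqrt T$.*

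*Proof.* (a) If $r_K\ge1$, then $\sum_i\bar p_i>K$, a contradiction. Hence $\bar p_i=r_i$ for $i\ge K$. The identity follows from $\sum_i\bar p_i=K$, and it gives $0<D<K$.

(b) The sum over $i\le K$ lies between $r_KD$ and $D$. The sum over $i>K$ lies between $(1-r_K)D$ and $D$.

(c) The hypothesis says $r_K\le D$, and (a) gives $1-r_K\le D$.

(d) The three branches of $\psi$ apply on $(0,1/T]$, $[1/T,\sqrt T]$ and $[\sqrt T,\infty)$ respectively. Each claim is immediate on each interval. $\square$

**Lemma B.2.** *Let $\sigma_i\ge0$ and $\nu>0$. On $(0,1]$ define $\chi_i(p)=\sigma_i^2/p+\nu^2p$ and $\Gamma_i=\chi_i-\inf\chi_i$. Each $\Gamma_i$ is convex and satisfies $0\le\Gamma_i\le\chi_i$. It vanishes at $p_i^*=\min\{1,\sigma_i/\nu\}$, as a limit if $\sigma_i=0$. For $q\in\Delta$,*

$$\sum_i\frac{\sigma_i^2}{q_i}-\inf_{p\in\Delta}\sum_i\frac{\sigma_i^2}{p_i}\le\sum_i\Gamma_i(q_i),$$

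*with equality if $\sum_ip_i^*=K$.*

*Proof.* The properties of $\Gamma_i$ follow by differentiation. On $\Delta$, the functions $\sum_i\sigma_i^2/p_i$ and $\sum_i\Gamma_i(p_i)\ge0$ differ by a constant. This gives the inequality. If $\sum_ip_i^*=K$, then $\sum_i\Gamma_i$ tends to zero along $(1-\epsilon)p^*+\epsilon\bar p\in\Delta$ as $\epsilon\downarrow0$. $\square$

# C PROOFS OF THE LOWER BOUND

We draw the whole feedback sequence at random, independently of the sampler. Some fixed sequence then has regret at least

$$\mathbb E\sum_t\ell_t(p^t)-\mathbb E\inf_p\sum_t\ell_t(p).\tag{3}$$

Moving the infimum outside an expectation can only decrease (3).

## C.1 TESTING RARELY ACTIVE CLIENTS: PROOF OF LEMMA 3.2

**Construction.** For $i\in J$ put $\theta_i=\psi(r_i)/T$ and $\epsilon_i=\theta_i^2/r_i^2$. Lemma B.1(d) gives $\epsilon_i\le1$ and $\epsilon_iT\theta_i\le1$. Draw $v$ uniformly from $\{0,1\}^J$. Given $v$, let the $y_{t,i}$ be independent $\mathrm{Bernoulli}(v_i\epsilon_i)$ variables for $i\in J$. Let $y_{t,i}=1$ for $i\notin J$.

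Given $v$, the mean of $r_i^2y_{t,i}$ is $\sigma_i^2$, where $\sigma_i=v_i\theta_i$ on $J$ and $\sigma_i=r_i$ elsewhere. The sum $\sum_i\min\{1,\sigma_i/\nu\}$ is at least $K$ at $\nu=1/4$ and at most $K$ at $\nu=1$. It therefore equals $K$ for some $\nu_v\in[1/4,1]$.

Let $\Gamma_i^v$ be the corresponding functions from Lemma B.2, and let $P_i=T^{-1}\sum_tp_i^t$. Given $v$, the vector $p^t$ is independent of $y_t$. By Lemma B.2 and convexity, (3) is at least the average over $v$ of

$$T\sum_{i\in J}\mathbb E_v\Gamma_i^v(P_i).\tag{4}$$

**One coordinate.** Fix $i\in J$ and all other coordinates of $v$. Use the labels $0$ and $1$ for the two values of $v_i$. We have $\Gamma_i^0(p)\ge p/16$. Thus, if $\mathbb E_0P_i\ge\theta_i/8$, then $\mathbb E_0\Gamma_i^0(P_i)\ge\theta_i/128$.

Suppose instead that $\mathbb E_0P_i<\theta_i/8$. Couple the two runs through the same internal randomness and the same feedback for all other clients. They agree until run $0$ samples client $i$ in a round where its feedback in run $1$ is nonzero. That feedback is independent of run $0$, so this event has probability at most $\epsilon_iT\,\mathbb E_0P_i\le1/8$.

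Markov's inequality gives $\mathbb P_0(P_i\le\theta_i/2)\ge3/4$. Hence $\mathbb P_1(P_i\le\theta_i/2)\ge5/8$. For $p\le\theta_i/2$,

$$\Gamma_i^1(p)\ge\chi_i(p)-\chi_i(\theta_i)=(\theta_i-p)\Big(\frac{\theta_i}p-\nu_v^2\Big)\ge\frac{\theta_i}2.$$

Therefore $\mathbb E_1\Gamma_i^1(P_i)\ge5\theta_i/16$.

In both cases the average over $v_i$ is at least $\theta_i/256$. Substituting in (4) proves the lemma. $\square$

## C.2 CHOOSING WHOM TO SKIP: PROOF OF LEMMA 3.3

**The mean instance.** Put $u=D/(16k)\le g/16$. Define

$$p_i^0=1-u2^{-b}\quad(i\le n),\qquad p_i^0=c\,\bar p_i(2-\bar p_i)\quad(i>n),$$

where $c$ makes the total equal to $K$. The clients after $n$ must receive mass $K-n+D/16>0$. Lemma B.1(b) gives $\sum_{i>n}\bar p_i(2-\bar p_i)\ge K+D-n$. Hence $c\in(0,1]$, $p^0\in\Delta$, and $p_i^0\le2r_i$ for all $i$.

Let $\sigma_i^2=(p_i^0)^2/8\le r_i^2/2$. The first $n$ clients share a value $\sigma^2\in[1/9,1/8]$. By Cauchy–Schwarz, $p^0$ minimizes $\sum_i\sigma_i^2/p_i$ on $\Delta$.

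**The feedback.** Split the first $n$ clients into $k$ blocks, and label the clients of each block by the strings in $\{0,1\}^b$. Split time into $b$ segments, possibly empty, of lengths $T_l\le\lceil T/b\rceil$. Let $\xi_t$ be independent Bernoulli variables with mean $\epsilon=\sigma^2/r_n^2\le1/2$.

During segment $l$, a labelled client whose $l$-th bit is $0$ has $r_i^2y_{t,i}=r_n^2\xi_t$. In all other cases $r_i^2y_{t,i}=\sigma_i^2$. All $y_{t,i}$ lie in $[0,1]$.

The rounds are independent and have means $\sigma_i^2$. Every sampler therefore has expected variance cost at least that of $p^0$. Each block contributes at least $uT\sigma^2$ to the expected variance cost of $p^0$.

**The best client in a block.** Let $X_l$ be the sum of $\xi_t$ over a nonempty segment $l$. Its mean is $\eta_l=T_l\epsilon$, and its variance $V$ is at least $\eta_l/2$. Its fourth central moment is at most $3V^2+V$. Hölder's inequality gives

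$$\mathbb E|X_l-\eta_l|\ge\frac{V^{3/2}}{\sqrt{3V^2+V}}\ge\frac12\min\{V,\sqrt V\}.$$

Also $\eta_l\le\max\{1/2,\ T/(4br_n^2)\}\le g^{-2}$. Consequently

$$\mathbb E(\eta_l-X_l)_+=\tfrac12\mathbb E|X_l-\eta_l|\ge\tfrac18\min\{\eta_l,\sqrt{\eta_l}\}\ge g\eta_l/8.$$

Every label occurs in each block. The smallest value of $\sum_tr_i^2y_{t,i}$ in a block is thus $r_n^2\sum_l\min\{X_l,\eta_l\}$. Its expectation is at most $(1-g/8)T\sigma^2$.

**The comparator.** In each block, give probability $1-u$ to a client attaining this minimum and probability $1$ to the others. Keep $p_i^0$ for $i>n$. This vector lies in $\Delta$, so (3) is at least

$$kuT\sigma^2\Big(1-\frac{1-g/8}{1-u}\Big)\ge kuT\sigma^2\Big(\frac g8-u\Big)\ge\frac D{16}\cdot\frac T9\cdot\frac g{16}.\qquad\square$$

## C.3 PROOF OF THE LOWER BOUND IN THEOREM 3.1

Fix a sampler, and let $\mathfrak R$ be the supremum of its normalized regret over fixed sequences. Assumption 2.2 gives $m\le2D$.

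**The heaviest clients.** Put $\Sigma=\sum_i\min\{1,4r_i\}$. Since $\min\{1,4r_i\}\ge\bar p_i(2-\bar p_i)$, Lemma B.1(b) gives $\Sigma\ge K+D$.

We also have $\Sigma\ge K+1$. This is immediate if $r_{K+1}\ge1/4$. Otherwise $\Sigma\ge(K-D)+4D\ge K+1$.

Hence the first $\max\{1,\lfloor D\rfloor\}\ge m/2$ clients form a removable set. By monotonicity, they carry at least half of $\sum_{i\le m}\psi(r_i)$.

**The clients after rank $K$.** If $r_K\ge1/4$, these clients form a removable set. Otherwise $D\ge1-r_K>3r_{K+1}$, and we take $J=\{K+1,K+3,\dots\}\cap[N]$. Over the other clients after $K$, the $r_i$ sum to at least $(D-r_{K+1})/2\ge D/3$. Therefore

$$\sum_{i\notin J}\min\{1,4r_i\}\ge K-D+4D/3\ge K.$$

In both cases a removable set carries at least half of $\sum_{i>K}\psi(r_i)$. Applying Lemma 3.2 to the better of the two sets gives

$$\mathfrak R\ge\mathcal A/1024.\tag{5}$$

**The term $\mathcal B$.** Let $j$ attain the maximum in $\beta$. Write $r=r_j$ and $\Lambda=\log(ej/m)$. If $r<1/T$, the clients after $K$ give $\mathcal A\ge DT\ge\mathcal B/2$. If $r>\sqrt T$, the first $m$ clients give $\mathcal A\ge mT\ge\mathcal B$.

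Otherwise put $\kappa=\lceil\sqrt T/r\rceil\le2\sqrt T/r$. Then

$$\mathcal A\ge m(rT)^{2/3}\ge mr\sqrt T\,(\kappa/2)^{1/3}.$$

If $j\le16m\kappa^2$, then $\Lambda\le4+2\log\kappa\le7\kappa^{2/3}$, so $\mathcal B\le4\mathcal A$. In all cases so far, (5) gives $\mathfrak R\ge\mathcal B/4096$.

It remains to treat $j>16m\kappa^2$. Take $k=m\kappa$, $b=\lfloor\log_2(j/(2k))\rfloor$ and $n=k2^b\le j/2$. We check the hypotheses of Lemma 3.3.

- Since $j/(2k)>2\sqrt{j/m}$ and $j/m>16$, we have $b\ge\frac12\log_2(j/m)\ge\Lambda/2>1$.
- Lemma B.1(a) gives $(K-n+1)(1-\bar p_n)\le D\le m$. Also $K-n+1\ge j/2>8m$. Hence $r_n\ge1/2$.
- Since $r_n\ge r$, we have $g\ge r/\sqrt T$, and so $kg\ge m\ge D$.

Moreover $g\ge\min\{1,r\sqrt{\Lambda/(2T)}\}\ge\mathcal B/(\sqrt2\,mT)$. Lemma 3.3 now gives $\mathfrak R\ge\mathcal B/6600$.

Together with (5), this shows $\mathcal A+\mathcal B\le7624\,\mathfrak R$ in every case. $\square$

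# D PROOFS OF THE UPPER BOUND

## D.1 ONE-STEP INEQUALITY: PROOF OF LEMMA 3.4

Drop the index $i$. The function $\phi(z)-\alpha z$ has minimum zero, attained at $z=e^{-\alpha}$. Thus $\phi(z)\ge\alpha z$. It follows that each of the four terms of $R$ is nonnegative, convex in $z$, and nondecreasing and concave in $\omega$. Put

$$I=R(z,\omega+h)-R(z,\omega),\qquad H=R(z,\omega)-R(z_0,\omega)-\partial_zR(z_0,\omega)(z-z_0).$$

Both are sums of four nonnegative contributions. With $\delta=z_0-z$, the claim is $I+H\ge h\delta$. We may assume $\delta,h>0$.

**Case $z_0\ge1$.** Here $h\le2z_0$. The second derivatives of the first two terms of $R$ give

$$H\ge\delta^2\Big(4+\frac32\sqrt{\omega/z_0}\Big)\ge\frac32\,\delta^2\sqrt{(\omega+h)/z_0}.$$

If $\delta\ge z_0/2$, then $H\ge4\delta^2\ge h\delta$. Otherwise $z>z_0/2$. The first term of $R$ gives $I\ge2hz^{3/2}/\sqrt{\omega+h}$, so

$$IH\ge3h\delta^2z^{3/2}z_0^{-1/2}\ge h\delta^2z_0\ge h^2\delta^2/2.$$

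Hence $I+H\ge2\sqrt{IH}\ge h\delta$.

**Case $z_0<1$.** Here $h\le2$. Since $\phi''(z)=1/z$, we have $H\ge4\rho(\omega)\delta^2/z_0$. If $\delta\ge z_0/2$, then $H\ge2\delta\ge h\delta$.

Otherwise $z>z_0/2$. The function $F(\omega)=\alpha\rho(\omega)+\omega/\rho(\tau)$ has derivative at least $1/(2\rho(\omega))$ on both sides of $\tau$. Also $\rho(\omega+h)^2\le\rho(\omega)^2+2$, so $\rho(\omega+h)\le2\rho(\omega)$. The last two terms of $R$ therefore give

$$I\ge8z\big(F(\omega+h)-F(\omega)\big)\ge\frac{2zh}{\rho(\omega)}\ge\frac{z_0h}{\rho(\omega)}.$$

Thus $IH\ge4h\delta^2\ge2h^2\delta^2$, and again $I+H\ge h\delta$. $\square$

## D.2 PROOF OF THE UPPER BOUND IN THEOREM 3.1

**The static cases.** By Lemma B.1(b), playing $\bar p$ has total variance cost at most $T\sum_i\bar p_i(1-\bar p_i)\le2DT$. If $r_K<1/T$, then $DT\le\mathcal A$. If $3\beta>\sqrt T$, then $DT\le3\mathcal B$. The bound follows in both cases.

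From now on $r_K\ge1/T$ and $3\beta\le\sqrt T$. Since $r_m\le\beta$, we have

$$\mathcal M\subseteq\mathcal L,\qquad \mathcal B=m\beta\sqrt T,\qquad m(r_mT)^{2/3}=m\psi(r_m)\le\mathcal A.$$

By Lemma B.1(a), at most $2m$ of the first $K$ clients have $r_i<1/2$. Hence

$$\sum_{i\notin\mathcal M}\psi(r_i)\le\mathcal A+2m\psi(r_m)\le3\mathcal A.\tag{6}$$

**Step 1: the potential.** Let $\Psi(\omega)=\min_{z\in\mathcal Z}\sum_{i\in\mathcal L}r_i^2U_i(z_i,\omega_i)\ge0$. The set $\mathcal Z$ is closed and nonempty, and the objective is coercive and strictly convex on it. The minimizer therefore exists and is unique. Its coordinates in $\mathcal L$ are positive, because $\phi_i'(0+)=-\infty$ and increasing such a coordinate preserves feasibility.

In round $t$, $\omega_i$ increases by $h_{t,i}=y_{t,i}\mathbb I_{i\in S^t}/p_i^t\le1+z_i^t$. Multiply Lemma 3.4 by $r_i^2$ and sum over $\mathcal L$. First-order optimality of $z^t$ makes the sum of the gradient terms nonnegative on $\mathcal Z$. Therefore

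$$\Psi(\omega+h_t)\ge\Psi(\omega)+\sum_{i\in\mathcal L}r_i^2h_{t,i}z_i^t.$$

Put $Y_i=\sum_t\mathbb Ey_{t,i}$ and $a_i=r_i\sqrt{Y_i}\le r_i\sqrt T$. The conditional mean of $h_{t,i}$ is $y_{t,i}$, and $1/p_i^t-1\le z_i^t$. Sum the last display over $t$, take expectations, and use concavity of $U_i$ in $\omega$. Then add the clients outside $\mathcal L$, whose coordinates are constant on $\mathcal Z$. For every deterministic $u\in\mathcal Z$ we obtain

$$\mathrm{Regret}\le\underbrace{\sum_ia_i^2u_i-\inf_{p\in\Delta}\sum_ia_i^2\Big(\frac1{p_i}-1\Big)}_{(\mathrm I)}+\underbrace{\sum_{i\in\mathcal L}r_i^2R_i(u_i,Y_i)}_{(\mathrm{II})}.\tag{7}$$

**Step 2: the comparator.** For $w\in[3\beta,\sqrt T]$ define floors

$$\theta_i=\begin{cases}\max\{(r_m/w)^{2/3},\ \sqrt2\,\beta/w\},&i\in\mathcal M,\\ \psi(r_i)/T,&i\notin\mathcal M.\end{cases}$$

On $\mathcal M$ we have $\theta_i<1/2$. Together with Lemma B.1(d), this gives $\theta_i\le\bar p_i$ for all $i$.

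Call $i$ *tiny* if $r_i<1/T$. All tiny clients have $i>K$. Set

$$q_i=\begin{cases}r_i,&i\text{ tiny},\\ \min\{1,\max\{a_i/w,\theta_i\}\},&\text{otherwise}.\end{cases}$$

Then $q_i=\bar p_i$ outside $\mathcal L$. At $w=\sqrt T$ we have $q\le\bar p$, so $\sum_iq_i\le K$.

Fix the smallest $w\in[3\beta,\sqrt T]$ with $\sum_iq_i\le K$. If $w>3\beta$, continuity gives $\sum_iq_i=K$. If $w=3\beta$, raise $q_1,\dots,q_K$ towards one until the sum equals $K$. This changes no coordinate outside $\mathcal L$, because those among the first $K$ already equal one.

In both cases $q\in\Delta$, and $u_i=1/q_i-1$ defines a point of $\mathcal Z$. Every client that is not tiny satisfies

$$q_i\ge\theta_i,\qquad\text{and either }q_i=1\text{ or }a_i\le wq_i.\tag{8}$$

For $i>K$ we have $q_i\le r_i\sqrt T/w$. Hence

$$\sum_{i\le K}(1-q_i)=\sum_{i>K}q_i\le\frac{m\sqrt T}{w}.\tag{9}$$

This yields the estimate that controls $\mathcal M$:

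$$Z:=\sum_{i\in\mathcal M}(1-q_i)w^2\theta_i\le m\sqrt T\big(r_m^{2/3}w^{1/3}+\sqrt2\,\beta\big)\le\mathcal A+\sqrt2\,\mathcal B.\tag{10}$$

**Step 3: bounding (I).** Suppose first that $w=3\beta$. Tiny clients satisfy $a_i^2u_i\le r_iT=\psi(r_i)$. By (8), all others satisfy $a_i^2u_i\le w^2q_i(1-q_i)$. The infimum in (I) is nonnegative, so (9) gives

$$(\mathrm I)\le\mathcal A+2mw\sqrt T=\mathcal A+6\mathcal B.$$

Now suppose $w>3\beta$, and apply Lemma B.2 with $\sigma_i=a_i$ and $\nu=w$. A tiny client contributes at most $\chi_i(r_i)\le2r_iT=2\psi(r_i)$. Any other client contributes zero unless $q_i=\theta_i>a_i/w$. In that case it contributes at most $2w^2\theta_i$.

Outside $\mathcal M$, this is at most $2\psi(r_i)$. Inside $\mathcal M$, it is at most $4(1-q_i)w^2\theta_i$, because $q_i=\theta_i<1/2$. Thus $(\mathrm I)\le6\mathcal A+4Z$ by (6). By (10), in both cases

$$(\mathrm I)\le10\mathcal A+6\mathcal B.\tag{11}$$

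**Step 4: bounding (II).** Fix $i\in\mathcal L$ and drop the index. Let $W=w$ if $i\in\mathcal M$, and let $W=\sqrt T$ otherwise. The floors satisfy

$$r^2\le W^2\theta^3,\qquad r\sqrt\alpha\le W\theta.\tag{12}$$

On $\mathcal M$ this follows from $r_i\le r_m$ and $r_i\sqrt{\alpha_i}\le\sqrt2\beta$. Elsewhere it follows from $\alpha=1$, $r^2=T\theta^3$ and $\theta\le1$.

Put $Q=(1-q)W^2\theta$, and suppose that $q<1$. Then (8) gives $a\le Wq$ and $q\ge\theta$. With (12) and $u=(1-q)/q$, we obtain

$$r^2\sqrt Y\,u^{3/2}\le\frac{(1-q)rW}{\sqrt q}\le Q,\qquad r^2u^2\le\frac{(1-q)r^2}{q^2}\le Q,$$

$$r^2\alpha u\le\frac{(1-q)W^2\theta^2}{q}\le Q,\qquad r^2\sqrt{\alpha Y}\,u=r\sqrt\alpha\,au\le Q.$$

Since $\rho(\tau)\ge\sqrt T/(r\sqrt\alpha)$ and $a\le\sqrt T$, we also have

$$\frac{r^2Yu}{\rho(\tau)}\le r\sqrt\alpha\,au\le Q.$$

If $q=1$, then $u=0$ and these five bounds hold trivially.

Next, $\rho(Y)\le1+\sqrt{Y/\alpha}$ and $u\log u\le\min\{u^2,u^{3/2}\}$. Therefore

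$$\rho(Y)\phi(u)\le u^2+\sqrt Yu^{3/2}+2\alpha u+2\sqrt{\alpha Y}\,u+\rho(\tau)e^{-\alpha}.$$

Finally, $r\le\sqrt T$ gives $r^2\rho(\tau)\le\sqrt2\,r\sqrt T\le\sqrt2\,\psi(r)$. Substituting in (2),

$$r^2R(u,Y)\le64\,Q+12\,\psi(r)e^{-\alpha}.$$

Outside $\mathcal M$ we have $Q\le\psi(r)$. By (6), these clients contribute at most $228\mathcal A$. On $\mathcal M$, the numbers $Q$ sum to $Z$, and

$$\sum_{i\in\mathcal M}\psi(r_i)e^{-\alpha_i}\le\psi(r_m)\sum_{i>m}\frac{m^2}{i^2}\le m\psi(r_m)\le\mathcal A.$$

Thus $(\mathrm{II})\le240\mathcal A+64Z\le304\mathcal A+91\mathcal B$. Together with (7) and (11), the regret is at most $314\mathcal A+97\mathcal B$. $\square$

# E PROOFS FOR THE CASE STUDIES

Let $\mathcal S=\sum_i\psi(r_i)$. Clearly $\mathcal A\le\mathcal S$. If $j$ attains the maximum in $\beta$, Lemma B.1(d) gives

$$\mathcal B\le m\sqrt{\log(ej/m)}\,\psi(r_j)\le j\psi(r_j)\le\mathcal S.\tag{13}$$

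**Proof of Corollary 4.1.** The first inequality follows from Theorem 3.1, (13) and $\psi(r)\le(rT)^{2/3}$. The second uses $\mu\le1/K$ and $\sum_i\lambda_i^{2/3}\le N^{1/3}$. If $K=1$ and $\lambda_1\le1/2$, then $\mu=m=1$, $D=1-\lambda_1\ge1/2$ and $\mathcal A=\mathcal S$. $\square$

**Proof of Corollary 4.2.** Here $\mu=1/K$, $r_i=K/N$ and $D=K(N-K)/N\ge1/2$. Since $m\le N-K$, we have $\mathcal A\asymp(N-K)(KT/N)^{2/3}$. Also $m\asymp D$ and $\log(eK/m)\asymp\log(eN/(N-K))$. Substitution in Theorem 3.1 gives the claim. $\square$

**Proof of Corollary 4.3.** We have $\sum_{i>K}i^{-s}\ge K(2K)^{-s}\ge K^{-s}$, so Assumption 2.2 holds. Write $r_i=(L/i)^s$. From $r_K<1$ we get $L<K$. In the other direction,

$$K\le\int_0^\infty\min\{1,(L/x)^s\}\,dx=\frac{sL}{s-1}.$$

Hence $L\asymp_sK$ and $\mu\asymp_sK^{-s}$. Since $D\ge Kr_{2K}$, also $m\asymp_sK$. By monotonicity $\mathcal A\ge(m/K)\mathcal S$. Theorem 3.1 and (13) now give

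$$\mathrm{Regret}^*\asymp_sG^2K^{-2s}\sum_{i\le N}\psi\big((K/i)^s\big).$$

Put $i_0=KT^{-1/(2s)}$ and $i_1=KT^{1/s}$. The summand equals $T$ for $i\le i_0$. It equals $T^{2/3}(K/i)^{2s/3}$ for $i_0\le i\le i_1$, and $T(K/i)^s$ for $i\ge i_1$.

In the first range of horizons, $1\le i_0\le i_1\le N$. The indices up to $i_0$ contribute order $KT^{1-1/(2s)}$. Those after $i_1$ contribute $O_s(KT^{1/s})$. Those in between contribute:

- $O_s(KT^{1/s})$ if $s<3/2$;
- $O_s(KT^{1-1/(2s)})$ if $s>3/2$;
- $KT^{2/3}\sum_{i_0<i\le i_1}1/i$ if $s=3/2$, in which case $i_1/i_0=T$.

Every summand with $i\le i_1$ is at least one, so the whole sum is also $\Omega(KT^{1/s})$. These estimates give the three cases.

In the second range of horizons, $i_0\le1$ and $i_1\ge N$, so the middle expression applies to every client. $\square$

**Proof of Proposition 4.4.** Apply the equality case of Lemma B.2 with $\sigma_i=r_i$ and $\nu=1$. Since $r_1\ge2$,

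$$\Gamma_1(p)=r_1^2\Big(\frac1p-1\Big)-(1-p)\ge\frac34r_1^2(1-p).$$

Mixing forces $1-p_1^t\ge\vartheta(1-K/N)\ge\vartheta/2$. Summing over rounds and multiplying by $G^2\mu^2$ gives regret at least $\frac38G^2\lambda_1^2\vartheta T$. $\square$
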